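# The Michel-Penot Subgradient Flow May Exist Nowhere

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Clarke subdifferential of a locally Lipschitzian function on $\mathbb R^n$ generates a trajectory through every point. We show that the Michel-Penot subdifferential need not generate any. For $n\ge2$ there is an everywhere differentiable function, with gradient uniformly close to a constant unit vector, for which $\dot x=-\nabla f(x)$ has no absolutely continuous solution on any interval. At almost every instant, each Clarke trajectory of this function moves in a direction not parallel to the gradient. For a Baire typical differentiable Lipschitzian function of $n\ge2$ variables, no solution meets a noncritical point at which the gradient is continuous. The gradient in our example can have any prescribed $L^1$ modulus of continuity $\mu$ with $\mu(r)/r\to\infty$ at $0$, whereas bounded variation forces solutions through almost every point. For $n\ge3$, the condition $f\in W^{2,p}_{\rm loc}$ on a locally Lipschitzian function guarantees a solution from every point that is not Clarke critical exactly when $p>n-1$.

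## Section 1. Introduction

Birge and Qi [3] regard the Michel-Penot subdifferential $\partial^\diamond f$ as the essential part of the Clarke subdifferential $\partial^\circ f$, and call the other Clarke subgradients extraneous. They show that $\partial^\diamond f$ suffices for calculus, optimality conditions and the recovery of $f$, and they propose its use in subgradient methods. They also characterize it within a class of *maximal seminormal operators*, which in finite dimensions includes the maximal monotone operators.

Maximal monotone operators generate flows. So do upper semicontinuous operators with nonempty compact convex values, such as $\partial^\circ f$ [2]. It is therefore natural to ask whether
$$\dot x(t)\in-\partial^\diamond f(x(t))\quad\text{for almost every }t\tag{1}$$
has solutions, at least from some initial points. The familiar pathological functions suggest that it does.

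- 1.1. Let $f(x,y)=x+\phi(y)$, where $\phi(y)=y+2y^2\sin(1/y)$ and $\phi(0)=0$. A solution starting on the line $y=0$ cannot remain there, since $\phi'(0)=1$. It cannot leave, since on either side $\phi'$ takes both signs on intervals arbitrarily close to $0$. From all other points there are local solutions.

- 1.2. A nowhere monotone, differentiable Lipschitzian function on $\mathbb R$ (see [15]) has no nonconstant solutions of (1). Its critical points are dense, however, and each gives a constant solution. For any differentiable Lipschitzian function of one variable, a solution passes through each continuity point of the derivative.

- 1.3. Let $f(x,y)=x+\phi(y)$, where $\phi'=\pm1$ almost everywhere and both values occur with positive measure in every interval, as in Example 1.2 of the report [3]. The local extrema of $\phi$ are dense, and the horizontal lines through them carry solutions of (1).

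We prove that for $n\ge2$ the inclusion (1) can have no solution at all. This happens for an everywhere differentiable function that is arbitrarily close to a linear one in the Lipschitz norm. The Clarke trajectories of this function use extraneous subgradients at almost every instant.

The closest existence results concern curves of maximal slope [1] and curves of near-steepest descent [9]. They replace the slope by its lower semicontinuous envelope. Our example shows that without this replacement existence can fail at all points simultaneously. Daniilidis and Drusvyatskiy [7] constructed nondifferentiable Lipschitzian functions with badly behaved Clarke trajectories. Everywhere differentiable functions with surprising gradients appear in [4], [5] and [8], where the subject is the Clarke subdifferential or the range of the gradient. We know of no earlier differentiable function without any gradient trajectory.

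Our construction draws on two familiar effects. Small corrugations of an energy can redirect its gradient flow [11], and trajectories can slide along a surface of discontinuity [10]. Category arguments in spaces of bounded derivatives were used by Weil [15].

Section 2 collects definitions and elementary facts. In Section 3 we construct a perturbation that traps trajectories in hyperplanes to which the gradient is transversal. The trapping survives small errors in the velocity.

In Section 4 we iterate this perturbation to prove the main theorem. We also show that for a typical differentiable Lipschitzian function, the points lying on solutions of (1) form a meager set.

In Section 5 we determine how much second-order regularity restores existence. The two existence theorems there are short deductions from theorems of Smirnov and Carathéodory. Our examples show that their regularity thresholds are sharp.

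## Section 2. Subdifferentials and Trajectories

Throughout, $n\ge2$, $B$ is the closed Euclidean unit ball, and $f:\mathbb R^n\to\mathbb R$ is locally Lipschitzian. The Michel-Penot subdifferential [12] is the compact convex set $\partial^\diamond f(x)$ with support function
$$f^\diamond(x;h)=\sup_k\,\limsup_{t\downarrow0}\,[f(x+tk+th)-f(x+tk)]/t.$$
As in [3], $f$ is *normal* at $x$ if $\partial^\diamond f(x)=\partial^\circ f(x)$.

A *curve* in $\mathbb R^n$ is an absolutely continuous map on a compact interval of positive length. This length is its *duration*. A curve satisfying (1) is a *Michel-Penot trajectory*. *Clarke trajectories* are defined in the same way with $\partial^\circ f$. Reversing time removes the minus sign in either inclusion, and we shall do so in the proofs.

We use the following standard facts; see [6] and [12] for the subdifferentials.

**2.1.** We have $\partial^\diamond f\subset\partial^\circ f$. If $f$ is differentiable at $x$, then $\partial^\diamond f(x)=\{\nabla f(x)\}$.

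**2.2.** The map $\partial^\circ f$ is upper semicontinuous, and $\partial^\circ f(x)$ is the convex hull of the limits of gradients at points tending to $x$. If $|\nabla w|\le\beta$ on an open set and $\beta$ is continuous, then $\partial^\circ(f+w)\subset\partial^\circ f+\beta B$ there.

**2.3.** An everywhere differentiable $f$ is normal exactly at the continuity points of $\nabla f$. These form a residual set, since $\nabla f$ is of the first Baire class.

**2.4.** If $\gamma$ is a curve and $H$ is a hyperplane, then $\dot\gamma(t)$ is parallel to $H$ for almost every $t$ with $\gamma(t)\in H$.

Fix a nondecreasing function $\mu:(0,\infty)\to(0,\infty)$ with $\mu(r)/r\to\infty$ as $r\downarrow0$. We call an everywhere differentiable Lipschitzian function $w$ *$\epsilon$-thin* if

- $|w|\le\epsilon$, and the set $\{w\neq0\}$ has measure at most $\epsilon$;
- $\|\nabla w(\cdot+h)-\nabla w\|_{L^1}\le\epsilon\,\mu(|h|)$ for all $h\ne0$;
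- every point is a Lebesgue point of $\nabla w$.

**2.5.** If $w_k$ is $\epsilon_k$-thin, $\sum\epsilon_k\le\epsilon$ and $\sum\sup|\nabla w_k|<\infty$, then $\sum w_k$ is $\epsilon$-thin and has gradient $\sum\nabla w_k$.

## Section 3. Fences and Traps

A fence will be a compact piece of a hyperplane that trajectories can cross in only one direction. The first lemma lets us place fences by a thin perturbation.

**Lemma 3.1 (Fence Lemma).** *Let $\Omega\subset\mathbb R^n$ be open and let $\beta:\Omega\to(0,\infty)$ be bounded and continuous. Let $F_1,F_2,\dots$ be pairwise disjoint compact subsets of $\Omega$, forming a locally finite family in $\Omega$. Suppose that $F_i$ lies in a hyperplane $\{\langle\xi_i,x\rangle=c_i\}$ and that $0<|\xi_i|<\beta$ on $F_i$. Then for every $\epsilon>0$ there is an $\epsilon$-thin function $w$ such that $w$ is $C^\infty$ on $\Omega$, $w$ and $\nabla w$ vanish outside $\Omega$, $|\nabla w|\le\beta$ on $\Omega$, and $\nabla w=\xi_i$ near $F_i$.*

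**Proof:** Choose pairwise disjoint open neighborhoods $O_i$ of the $F_i$, locally finite in $\Omega$ and with compact closures in $\Omega$, such that $|\xi_i|<\beta$ on $\overline{O_i}$. Take $\zeta_i\in C_c^\infty(O_i)$ with $0\le\zeta_i\le1$ and $\zeta_i=1$ near $F_i$. Take $\psi\in C_c^\infty(\mathbb R)$ with $|\psi'|\le1$ and $\psi(u)=u$ near $0$. Put
$$b_i(x)=\theta\,\zeta_i(x)\,\psi\big((\langle\xi_i,x\rangle-c_i)/\theta\big).$$
Then $\nabla b_i=\xi_i$ near $F_i$.

For fixed $i$ and $\theta\downarrow0$, both $\sup|b_i|$ and the measure of $\operatorname{supp}b_i$ are $O(\theta)$. Also $|\nabla b_i|\le|\xi_i|+O(\theta)$ and $\|D^2b_i\|_{L^1}=O(1)$. Hence
$$\|\nabla b_i(\cdot+h)-\nabla b_i\|_{L^1}\le M_i\min\{|h|,\theta\}\le M_i\,\mu(|h|)\sup_{0<r\le\theta}\frac r{\mu(r)},$$
with $M_i$ independent of $\theta$.

Let $d_i=\min\{1,\operatorname{dist}(O_i,\mathbb R^n\setminus\Omega)\}$. Choose $\theta=\theta_i$ so small that the last bound is at most $2^{-i}\epsilon\mu(|h|)$ and
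$$|\nabla b_i|\le\beta,\qquad|b_i|\le\epsilon d_i^2,\qquad\operatorname{meas}(\operatorname{supp}b_i)\le2^{-i}\epsilon d_i^{n+1}.$$
Set $w=\sum b_i$. This function is smooth on $\Omega$ and satisfies the required bounds.

Let $x\notin\Omega$. Then $|w(z)|\le\epsilon|z-x|^2$, so $\nabla w(x)=0$. The ball $x+rB$ meets $O_i$ only if $d_i\le r$. Thus the bounded function $\nabla w$ vanishes on this ball outside a set of measure at most $\epsilon r^{n+1}$, and $x$ is a Lebesgue point. ■

The next lemma arranges fences in the plane. They carry a path away from the odd lines $y=2m+1$ to the even lines $y=2m$ and hold it there.

**Lemma 3.2 (Ratchet Lemma).** *In the $(s,y)$-plane there is a countable family $\mathcal F$ of pairwise disjoint compact segments, contained in $\{y\notin\mathbb Z\}$ and locally finite there, with the following properties.*

*(i) Each segment has a sign $\sigma=\pm1$ and lies on a line $s+\sigma y=\text{const}$.*

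*(ii) Let $(s(t),y(t))$ be a continuous path on an interval, with $s$ increasing. Suppose that whenever the path is on a segment of sign $\sigma$ at time $t$, the function $s+\sigma y$ is nonincreasing near $t$. Then $\{t:y(t)\notin\mathbb Z\}$ is an interval, possibly empty, on which $s$ increases by at most $2$.*

**Proof:** Put $r=\operatorname{dist}(y,2\mathbb Z)$. Take a strictly increasing sequence $(a_j)_{j\in\mathbb Z}$ with limits $0$ and $1$, and numbers
$$0<h_j<\min\{a_j-a_{j-1},\,a_{j+1}-a_j\}.$$
Choose pairwise disjoint translates $\Lambda_j$ of $h_j\mathbb Z$. This can be done successively, since each choice must avoid only countably many translations. Let $\mathcal F$ consist of the components of the sets
$$\{a_{j-1}\le r\le a_{j+1},\ s+r=c\},\qquad j\in\mathbb Z,\ c\in\Lambda_j.$$
These segments are disjoint and locally finite in $\{0<r<1\}$. In each strip $m<y<m+1$ we have $r=\sigma y+\text{const}$, which gives (i).

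Consider a path as in (ii). Suppose that $a_{j-1}<r(t_0)\le a_j$ and that $a_{j-1}\le r\le a_{j+1}$ on $[t_0,t_1]$. We claim that
$$r(t_1)+s(t_1)-s(t_0)<a_j+h_j.\tag{2}$$
Write $u=s+r$ and choose $c\in\Lambda_j$ with $u(t_0)<c\le u(t_0)+h_j$. At a first time in $[t_0,t_1]$ with $u=c$, the path would be on a segment of $\mathcal F$. Then $u$ would be nonincreasing near that time, although $u<c$ just before it. Thus $u<c$ throughout, and (2) follows.

It follows that $r$ never passes from $a_j$ to $a_{j+1}$. Otherwise, take for $t_1$ its first subsequent arrival at $a_{j+1}$ and for $t_0$ the last earlier time at $a_j$. Then (2) gives $a_{j+1}<a_j+h_j$, which is false. Consequently, once $r=0$ it remains $0$, and once $r<1$ it remains less than $1$. So $\{t:0<r(t)<1\}$ is an interval.

Let $t_0<t_1$ lie in this interval, with $a_{j-1}<r(t_0)\le a_j$. Cut $[t_0,t_1]$ at the first times when $r$ equals $a_{j-1},a_{j-2},\dots$. There are finitely many cuts, since $r$ has a positive minimum. Inequality (2) applies to the successive pieces with the indices $i=j,j-1,\dots$. On the piece with index $i$, it shows that $s$ increases by less than $a_i+h_i-a_{i-1}\le2(a_i-a_{i-1})$. These bounds sum to at most $2$. ■

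We now insert small copies of this pattern into a given function. The lines $y\in\mathbb Z$ become hyperplanes slightly inclined to its gradient.

**Theorem 3.3 (Trapping Theorem).** *Let $g$ be everywhere differentiable and locally Lipschitzian, and let $U\subset\mathbb R^n$ be open. Let $\delta,\omega:U\to(0,\infty)$ be continuous, with $\delta$ bounded and*
$$\operatorname{diam}\partial^\circ g(x)<\delta(x)\le\frac{|\nabla g(x)|}{150\sqrt n}\qquad(x\in U).\tag{3}$$
*For every $\epsilon>0$ there are a relatively closed set $\Sigma\subset U$ and an $\epsilon$-thin function $w$ with the following properties.*

*(i) The function $w$ is $C^\infty$ on $U\setminus\Sigma$, where $|\nabla w|\le31\delta$. Both $w$ and $\nabla w$ vanish elsewhere.*

*(ii) The set $\Sigma$ is a countable union of compact sets $S$, each contained in a hyperplane $H_S$. For $x\in S$, no vector in $\nabla g(x)+\delta(x)B$ is parallel to $H_S$.*

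*(iii) Let $\gamma$ be a curve of duration at most $1$ such that*
$$\dot\gamma\in\partial^\circ(g+w)(\gamma)+\delta(\gamma)B\tag{4}$$
*at almost every time when $\gamma\in U$. Then*
$$\int_{\{t:\,\gamma(t)\in U\setminus\Sigma\}}\omega(\gamma(t))\,dt\le1.$$

**Proof:** Call a curve of duration at most $1$ *admissible* if $\dot\gamma\in\partial^\circ g(\gamma)+32\delta(\gamma)B$ at almost every time when $\gamma\in U$. This notion does not depend on $w$. Once (i) holds, every curve in (iii) is admissible by 2.2.

*Step 1: cubes.* Each $p\in U$ is the center of arbitrarily small open cubes $P$ with a main diagonal parallel to $v=\nabla g(p)$, such that the closure of the doubled cube $2P$ lies in $U$ and
$$\partial^\circ g(x)\subset v+\delta(p)B,\qquad\delta(p)/2\le\delta(x)\le2\delta(p)\qquad(x\in2P).\tag{5}$$
This follows from (3) and upper semicontinuity. Cover $U$ by such cubes $P_1,P_2,\dots$, locally finite in $U$. We omit the index from $p$, $v$, $\lambda=|v|$ and $e=v/\lambda$.

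In $2P_i$, the velocity of an admissible curve is within $65\delta(p)\le\lambda/(2\sqrt n)$ of $v$. Therefore
$$|\dot\gamma|\le2\lambda,\qquad\langle e,\dot\gamma\rangle\ge\lambda/2.\tag{6}$$
Moreover, in suitably oriented axes of the cube, each coordinate of $\dot\gamma$ is at least $\lambda/(2\sqrt n)$.

A *visit* to an open set $O\subset2P_i$ is a component of $\{t:\gamma(t)\in O\}$. For compact $K\subset O$, the number of visits that meet $K$ is at most
$$1+2\lambda/\operatorname{dist}(K,\mathbb R^n\setminus O).\tag{7}$$
Indeed, such a visit either is the whole time interval or covers the distance from $K$ to the complement of $O$.

*Step 2: disjoint cells.* Let $N_i$ be the open $\rho$-neighborhood of $\partial P_i$, with $\rho$ so small that $N_i\subset\frac32P_i$. All coordinates increase at a definite rate, so an admissible curve spends time $O(\rho)$ in $N_i$ during each visit to $2P_i$. By (7), with $K=\frac32\overline{P_i}$, we may choose $\rho=\rho_i$ so that every admissible curve satisfies
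$$\int_{\{\gamma\in N_i\}}\omega(\gamma)\,dt\le2^{-i-1}.\tag{8}$$
Put
$$C_i=\overline{P_i}\setminus\Big(N_i\cup\bigcup_{j<i}P_j\Big).$$
These sets are compact and pairwise disjoint, and $C_i\subset P_i$. The sets $C_i$ and $N_i$ together cover $U$, as one sees by taking the first cube containing a given point. By local finiteness, the nonempty $C_i$ have pairwise disjoint compact neighborhoods $D_i\subset P_i$.

*Step 3: fences.* Fix $i$ with $C_i\neq\emptyset$. Put $\eta=3\delta(p)/\lambda\le1/50$ and choose a unit vector $e'\perp e$. For a number $\tau=\tau_i>0$ to be fixed below, define
$$s(x)=\eta\langle e,x\rangle/\tau,\qquad y(x)=\langle e'+2\eta e,x\rangle/\tau.$$
Let $\Sigma$ be the union over $i$ of the sets $D_i\cap\{y\in\mathbb Z\}$. It is relatively closed in $U$.

By (5),
$$\partial^\circ g(x)+\delta(x)B\subset v+\eta\lambda B\qquad(x\in P_i).\tag{9}$$
Every $u\in v+\eta\lambda B$ satisfies
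$$\langle e'+2\eta e,u\rangle\ge2\eta\lambda-\eta\lambda\sqrt{1+4\eta^2}>0.$$
This proves (ii).

As fences take the nonempty sets $\{x\in D_i:(s(x),y(x))\in F\}$ with $F\in\mathcal F$. They are compact, pairwise disjoint, contained in $\Omega=U\setminus\Sigma$ and locally finite there. A fence of sign $\sigma$ lies in a hyperplane with normal
$$\nu=\tau\nabla(s+\sigma y)=\sigma e'+(1+2\sigma)\eta e.$$
Assign to it the vector $\xi=-5\eta\lambda\,\nu/|\nu|$. On the fence, $|\xi|=15\delta(p)<31\delta$. Lemma 3.1, with $\beta=31\delta$, gives an $\epsilon$-thin function $w$ satisfying (i).

*Step 4: the time estimate.* Let $\gamma$ be as in (iii). Near a fence in $D_i$, (4) and (9) give $\dot\gamma\in v+\xi+\eta\lambda B$. Since $|\nu|\ge1$,
$$\langle\nu,\dot\gamma\rangle\le3\eta\lambda-5\eta\lambda|\nu|+\eta\lambda|\nu|<0.$$
By (6), $s(\gamma)$ increases at rate at least $\eta\lambda/(2\tau)$ in $D_i$. Hence Lemma 3.2 applies to $(s(\gamma),y(\gamma))$ during each visit to the interior of $D_i$. The time spent outside $\Sigma$ during the visit is at most $4\tau/(\eta\lambda)$.

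By (7), the number of these visits that meet $C_i$ has a bound independent of $\gamma$, $\tau$ and $w$. We can therefore fix $\tau_i$ in Step 3 so small that
$$\int_{\{\gamma\in C_i\setminus\Sigma\}}\omega(\gamma)\,dt\le2^{-i-1}.$$
Summing this and (8) over $i$ proves (iii). ■

## Section 4. Functions without Trajectories

**Theorem 4.1 (Nonexistence Theorem).** *Let $n\ge2$, $g\in C^1(\mathbb R^n)$ and $\epsilon>0$. There is an everywhere differentiable function $f$ with the following properties.*

*(i) The difference $f-g$ is $\epsilon$-thin, and $|\nabla f-\nabla g|\le\min\{\epsilon,|\nabla g|/2\}$ everywhere. In particular, $f$ and $g$ have the same critical points.*

*(ii) For every Clarke trajectory $x(\cdot)$ of $f$, the vectors $\dot x(t)$ and $\nabla f(x(t))$ are linearly independent for almost every $t$ with $\nabla f(x(t))\ne0$.*

*(iii) Every Michel-Penot trajectory of $f$ is constant. If $g$ has no critical point, then $f$ has no Michel-Penot trajectory.*

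**Proof:** Define continuous functions on $\mathbb R^n$ by
$$\delta_k=100^{-k}\min\Big\{\frac\epsilon{32},\ \frac{|\nabla g|}{300\sqrt n}\Big\},\qquad k\ge0.$$
Start with $g_0=g$ and $U_0=\{\nabla g\neq0\}$. Given $g_k$ and $U_k$, apply Theorem 3.3 with $\delta=\delta_k$, $\omega\equiv k+1$ and thinness $2^{-k-1}\epsilon$. Denote the results by $w_k$ and $\Sigma_k$, and put
$$g_{k+1}=g_k+w_k,\qquad U_{k+1}=U_k\setminus\Sigma_k.$$
Hypothesis (3) holds at every stage, because $g_k$ is $C^1$ on $U_k$ and
$$|\nabla g_k-\nabla g|\le31\sum_j\delta_j\le32\delta_0\le|\nabla g|/2.$$
Let $f=g+\sum w_k$. Then (i) follows from 2.5. We also have
$$|\nabla f-\nabla g_{k+1}|\le\delta_k/3\ \text{ everywhere},\qquad\nabla f=\nabla g_k\ \text{ on }\Sigma_k.\tag{10}$$
The second relation holds because $\nabla w_j$ vanishes on $\Sigma_k$ for all $j\ge k$.

Let $\gamma$ be a Clarke trajectory with time reversed. We may assume that its duration is at most $1$. By (10) and 2.2, it satisfies (4) at every stage. Hence it spends time at most $1/(k+1)$ in $U_{k+1}$, and therefore no time in $\bigcap_kU_k$.

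At almost every time when $\gamma\in U_0$, the curve thus lies in one of the countably many pieces $S$ of the sets $\Sigma_k$. By 2.4, at almost every such time $\dot\gamma$ is parallel to $H_S$. It is nonzero, since (i) and 2.2 give $0\notin\partial^\circ f$ on $U_0$. But $\nabla f(\gamma)$ is not parallel to $H_S$, by (10) and Theorem 3.3(ii). This proves (ii).

A Michel-Penot trajectory is a Clarke trajectory with $\dot x=-\nabla f(x)$ almost everywhere. By (ii), both sides vanish almost everywhere. This proves (iii). ■

In the terminology of [3], when $g$ has no critical point, $\nabla f$ is a single-valued cyclical maximal seminormal operator without trajectories. Changing the parametrization or allowing small errors does not restore a flow.

**Corollary 4.2.** *Let $g$ be linear with $|\nabla g|=1$, and let $f$ be the function constructed above.*

*(i) Every nonconstant rectifiable path $\gamma$ from $a$ to $b$ satisfies*
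$$|f(b)-f(a)|<\int_\gamma|\nabla f|\,ds.$$
*Thus $f$ has no path of steepest descent.*

*(ii) For every $T>0$ there is $\delta>0$ such that no curve of duration $T$ satisfies $|\dot x+\nabla f(x)|\le\delta$ almost everywhere.*

**Proof:** For (i), parametrize by arc length. The chain rule gives the weak inequality. Equality would force $\gamma'=\pm\nabla f(\gamma)/|\nabla f(\gamma)|$ almost everywhere, with a fixed sign. Since $1/2\le|\nabla f|\le3/2$, a bi-Lipschitz change of parameter would then give a Michel-Penot trajectory.

For (ii), assume $T\le1$ and choose $k$ with $1/(k+1)<T$. The functions $\delta_j$ are now constant. Take $\delta=\delta_k/2$, and reverse time on a curve as in (ii). By (10), 2.4 and Theorem 3.3(ii), it spends no time in $\Sigma_0\cup\dots\cup\Sigma_k$. By (10) and Theorem 3.3(iii), it spends at most $1/(k+1)$ in the complement $U_{k+1}$. This is a contradiction. ■

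**Remark 4.3.** For this $f$, the Michel-Penot subgradient method with step $\alpha$ is $x_{j+1}=x_j-\alpha\nabla f(x_j)$. As $\alpha\downarrow0$, its polygonal interpolants from a fixed initial point have uniformly convergent subsequences on bounded time intervals. Their limits are Clarke trajectories [10]. The method evaluates only true gradients, yet every limiting motion uses extraneous subgradients almost all the time. ■

The stability in Theorem 3.3 also gives a generic result. Let $\mathcal D$ be the Banach space of everywhere differentiable Lipschitzian functions on $\mathbb R^n$, with norm $\|f\|=|f(0)|+\sup|\nabla f|$.

**Theorem 4.4 (Generic Nonexistence).** *Let $n\ge2$. For all $f$ in a residual subset of $\mathcal D$, no Michel-Penot trajectory meets a point $x$ at which $f$ is normal and $\nabla f(x)\ne0$. Moreover, the union of all Michel-Penot trajectories of $f$ is meager in $\mathbb R^n$.*

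**Proof:** For $k\ge1$, let $\mathcal G_k$ be the set of $f\in\mathcal D$ for which no Michel-Penot trajectory of duration $1/k$ meets a normal point with $|\nabla f|\ge1/k$. The first assertion holds on $\bigcap_k\mathcal G_k$. We show that each $\mathcal G_k$ has dense interior.

Take $g\in\mathcal D$ and a constant $0<\delta\le1/(300k\sqrt n)$. The set
$$U=\{x:\operatorname{diam}\partial^\circ g(x)<\delta,\ \operatorname{dist}(0,\partial^\circ g(x))>1/(2k)\}$$
is open, and (3) holds on it. Let $d$ be the distance to its complement, with $1/d=0$ if $U=\mathbb R^n$. Apply Theorem 3.3 with $\epsilon=\delta$ and $\omega=2k+1/d$, taking $w=0$ if $U$ is empty. Then $\|w\|\le32\delta$. It suffices to show that every $f\in\mathcal D$ with $\|f-g-w\|\le\delta/3$ belongs to $\mathcal G_k$.

Consider a curve of duration at most $1$ with
$$|\dot\gamma-\nabla f(\gamma)|\le\delta/2\quad\text{almost everywhere}.\tag{11}$$
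It satisfies (4). Since $\nabla w=0$ on $\Sigma$, it spends no time in $\Sigma$, by 2.4 and Theorem 3.3(ii). Thus
$$\int_{\{\gamma\in U\}}\big(2k+1/d(\gamma)\big)\,dt\le1.\tag{12}$$
The curve is Lipschitzian, so this integral would diverge if it met both $U$ and the complement of $U$. Hence, if it meets $U$, it stays in $U$ and has duration at most $1/(2k)$.

Reversed Michel-Penot trajectories satisfy (11). It therefore remains to show that every normal point $x$ of $f$ with $|\nabla f(x)|\ge1/k$ lies in $U$.

If $x\notin\overline U$, then $w=0$ near $x$, and $\partial^\circ g(x)\subset\nabla f(x)+(\delta/3)B$. This implies $x\in U$, a contradiction.

Suppose $x\in\partial U$. Since $\nabla f$ is continuous at $x$, there is $t_0\in(0,1]$ such that $\gamma(t)=z+t\nabla f(x)$, $0\le t\le t_0$, satisfies (11) for all $z$ near $x$. If also $z\in U$, this curve stays in $U$, and (12) gives
$$\int_0^{t_0}\frac{dt}{|z-x|+t|\nabla f(x)|}\le1.$$
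Letting $z\to x$ gives a contradiction. So $f\in\mathcal G_k$.

For the second assertion, fix an open ball $V$. The functions $f$ with $\inf|\nabla f|>0$ on some ball inside $V$ form an open subset of $\mathcal D$. This subset is dense: choose a continuity point of $\nabla f$ in $V$ and, if necessary, add a small linear function. Let $V$ run through a countable base. We find that a residual set of functions have nowhere dense critical sets. The first assertion and 2.3 now give the second. ■

We do not know whether a typical $f\in\mathcal D$ can have nonconstant trajectories inside the remaining meager set.

## Section 5. Existence under Second-Order Regularity

When $g$ is linear and nonzero, the function of Theorem 4.1 has no trajectory and satisfies
$$\|\nabla f(\cdot+h)-\nabla f\|_{L^1}\le\epsilon\mu(|h|).$$
The choice $\mu(r)=r\log(e+1/r)$ gives $\nabla f\in W^{s,p}_{\rm loc}$ for all $p\ge1$ and $0<s<1/p$. The same bound with $\mu(r)=r$ would make $\nabla f$ locally of bounded variation. The next theorem shows that this is impossible.

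**Theorem 5.1 (Existence Almost Everywhere).** *Let $f$ be locally Lipschitzian, and suppose that its distributional Laplacian is a locally finite signed measure. Then almost every point lies on a Michel-Penot trajectory, at an interior time.*

**Proof:** We use Smirnov's decomposition theorem [14], in the form also given in [13]. If $V$ is a compactly supported integrable vector field whose divergence is a finite measure, there is a positive Borel measure $\pi$ on oriented rectifiable paths such that
$$\int\langle\varphi,V\rangle\,dx=\int\!\!\int_\gamma\langle\varphi,\gamma'\rangle\,ds\,d\pi(\gamma),\qquad\int|V|\,dx=\int\operatorname{length}(\gamma)\,d\pi(\gamma)$$
for all bounded Borel fields $\varphi$. Here $s$ is arc length.

Take $0\le\zeta\in C_c^\infty(\mathbb R^n)$. Apply the theorem to $V=-\zeta\nabla f$, with $V=0$ where $f$ is not differentiable. Let $\varphi_0=V/|V|$ on $\{V\ne0\}$ and $\varphi_0=0$ elsewhere. Comparing the two identities for $\varphi=\varphi_0$ shows that $\gamma'=\varphi_0(\gamma)$ almost everywhere on $\pi$-almost every path. Taking $\varphi=q\varphi_0$ and using monotone convergence, we obtain
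$$\int q|V|\,dx=\int\!\!\int_\gamma q\,ds\,d\pi(\gamma)\tag{13}$$
for every Borel function $q\ge0$.

For $q=1/|\nabla f|$ on $\{V\ne0\}$, the left side of (13) is finite. Hence $\pi$-almost every path of positive length can be reparametrized by $dt=ds/|\nabla f|$. It then solves $\dot x=-\nabla f(x)$ almost everywhere.

Let $E$ be the set of points lying on solutions of this equation at interior times. The solutions on $[-1/k,1/k]$ form a Borel set of continuous paths, so $E$ is analytic and hence measurable. By (13), every Borel subset of $\{V\neq0\}\setminus E$ is null. Points with $\nabla f=0$ lie on constant solutions. Since $\zeta$ is arbitrary, Rademacher's theorem and 2.1 finish the proof. ■

**Theorem 5.2 (Existence at Noncritical Points).** *Let $f$ be locally Lipschitzian and belong to $W^{2,p}_{\rm loc}(\mathbb R^n)$, where either $p>n-1$, or $n=2$ and $p=1$. Then every point $x_0$ with $0\notin\partial^\circ f(x_0)$ lies on a Michel-Penot trajectory, at an interior time.*

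**Proof:** Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. After a rotation, $\partial_sf\le-c<0$ almost everywhere on an open box $I\times Q$ centered at $x_0$. By Fubini's theorem and the Sobolev embedding, for almost every $s$ the field $-\nabla f(s,\cdot)$ agrees almost everywhere with a continuous field
$$V(s)=(V_1(s),V_2(s))\in C(\overline Q;\mathbb R\times\mathbb R^{n-1}).$$
The map $s\mapsto V(s)$ is bounded, and $V_1\ge c$. Its point evaluations are limits of averages, so it is measurable with values in this separable Banach space. Almost every $s$ is therefore a Lebesgue point of $V$ in the uniform norm.

For such $s$ and every $y\in Q$, the point $(s,y)$ is a Lebesgue point of $-\nabla f$, with value $V(s)(y)$. A Lipschitzian function is differentiable at each Lebesgue point of its gradient, with that value as derivative. Indeed, its rescalings are equi-Lipschitzian and their gradients converge in $L^1_{\rm loc}$ to a constant. Thus $-\nabla f(s,y)=V(s)(y)$ for almost every $s$ and all $y\in Q$.

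The equation $dy/ds=V_2(s)(y)/V_1(s)(y)$ has a bounded right side, measurable in $s$ and continuous in $y$. Carathéodory's theorem [10] gives a local solution through $x_0$. The bi-Lipschitz change of time $dt=ds/V_1(s)(y(s))$ makes its graph a Michel-Penot trajectory. ■

**Proposition 5.3 (Sharpness of the Exponent).** *For $n\ge3$ there is an everywhere differentiable Lipschitzian function $f\in W^{2,n-1}_{\rm loc}(\mathbb R^n)$ such that $0\notin\partial^\circ f(x)$ for all $x$, but no Michel-Penot trajectory starts on the first coordinate axis.*

**Proof:** Let $d=n-1\ge2$. We first construct smooth sinks in $\mathbb R^d$ with small Hessian in $L^d$.

Take a smooth nondecreasing function $\kappa$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take a smooth function $\vartheta$ on $[0,\infty)$ that equals $1-r^2$ near $0$, has $\vartheta'<0$ on $(0,1/2)$, and vanishes on $[1/2,\infty)$. For $j\ge1$ and $m=2^j$, put
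$$\chi(r)=\kappa\big(-m^{-1}\log(2r)\big),\qquad a_j(z)=-z_1\chi(|z|)+\vartheta(|z|)/m.$$
The function $a_j$ is smooth and supported in $\{|z|\le1/2\}$. The derivatives of $\chi$ are supported in $[e^{-m}/2,1/2]$, and $r\chi+r|\chi'|+r^2|\chi''|\le C/m$. Hence
$$|a_j|\le C/m,\qquad|\nabla a_j|\le C,\qquad\int|D^2a_j|^d\,dz\le Cm^{1-d}.\tag{14}$$

Consider $\dot z=e_1+\nabla a_j(z)$. The negative $z_1$-axis is invariant, and the velocity along it at $-re_1$ is
$$1-\chi(r)-r\chi'(r)-\vartheta'(r)/m>0.$$
Near $0$ the equation is $\dot z=-2z/m$. So the solution from $-e_1/2$ converges along the axis to a stable equilibrium. By continuous dependence, there is $\rho_j\in(0,1]$ such that solutions starting within $\rho_j$ of $-e_1/2$ remain in $\{|z|<3/5\}$ forever.

Set $r_1=1$, $r_{j+1}=\rho_jr_j/4$, and
$$\phi(y)=y_1+\sum_jr_j\,a_j(y/r_j-e_1),\qquad f(s,y)=-s-\phi(y).$$
The ball $|y-r_je_1|<3r_j/5$ contains the support of the $j$th term and meets no other support. The Hessian integral in (14) is unchanged by the rescaling. Thus $\phi$ is Lipschitzian, lies in $W^{2,d}_{\rm loc}$, is smooth away from $0$, and has gradient $e_1$ at $0$. Every Clarke subgradient of $f$ has first coordinate $-1$.

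A Michel-Penot trajectory starting on the axis would give a solution of $\dot y=\nabla\phi(y)$ with $y(0)=0$. Since $\nabla\phi=e_1$ on $\{y_1\le0\}$, we have $y_1(t_1)>0$ for some $t_1$. Choose $j$ with $2r_j<y_1(t_1)$, and let $t_0$ be the first time with $y_1=r_j/2$.

Before $t_0$, the velocity is $e_1$ whenever the distance from the $y_1$-axis exceeds $r_{j+1}/2$. Therefore
$$|y(t_0)-r_je_1/2|\le r_{j+1}/2\le\rho_jr_j.$$
By uniqueness for the smooth equation, the solution remains in the ball $|y-r_je_1|<3r_j/5$ after $t_0$. This contradicts $y_1(t_1)>2r_j$. ■
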